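# How hard is it to learn from phases? From one Fourier mode to arbitrary phase couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In whitened, translation-invariant data, structure beyond the power spectrum is carried by the Fourier phases. Ricci, Merger and Goldt modified the phase of a single mode of white noise in dimension $N$. They showed that a neuron trained by online stochastic gradient descent (SGD) misses the modification for $n\ll N^3$ steps and finds it for $n\gg N^3\log^2N$. We extend this theorem to arbitrary joint laws of the phases of $K$ modes, for all $K$ up to $N/\mathrm{polylog}\,N$. We prove that no such law is learnt within
$$n\ll n_*:=\frac{N^3}{(K\log 2K)^2}$$
steps. The bound is sharp, logarithm included: for suitable activations, the natural $K$-mode version of their model is learnt once $n\gg n_*$. For $K=1$ this closes the gap in the original theorem. For nearly extensive $K$ it gives quasi-linear sample complexity on exactly isotropic inputs. The speed-up requires coupling between the phases, since independently modified modes still need order $N^3/\log^2 2K$ steps.

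## 1 Introduction

Neural networks tend to use the pair-wise correlations of their inputs before the higher-order ones. For translation-invariant inputs this ordering has a simple Fourier description, because the amplitudes fix the covariance. Ricci, Merger and Goldt [1] built on this observation a classification task whose two classes differ only in the phase of one mode. Their main theorem [1, Theorem 3] places the sample complexity of online SGD on isotropic inputs between $N^3$ and $N^3\log^2N$. They attribute the much faster learning seen on real images to power-law spectra, for which they conjecture quasi-linear sample complexity.

A single mode, however, cannot describe an edge or a line. Such features appear where the phases of many modes agree [2]. The relevant subspace then has a dimension that grows with $N$, the inputs are no longer uniformly sub-Gaussian, and the loss is not a function of finitely many overlaps. We ask how much of the cubic barrier survives in this setting, keeping the neuron, the loss, the algorithm and the identity covariance of [1].

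Our **first main contribution** is a lower bound for every phase law. If $K$ modes are modified, in independent groups of at most $B$ modes, online SGD needs order $N^3/(B\log 2K)^2$ samples (Theorem 3). For $B=K$, the only requirement on the phases is that they preserve the covariance. Our **further main contributions** are these:

- We extend the Fourier data model of [1] to $K$ coupled modes (Section 2).
- We prove that this model attains the lower bound (Theorem 4), so the best threshold over all phase laws has order exactly $n_*$.
- For the original model, we remove the factor $\log^2N$ and show that the loss itself decreases by a constant.

| Phases | No recovery | Recovery |
|---|---|---|
| One mode [1] | $n\ll N^3$ | $n\gg N^3\log^2N$ |
| One mode, this work | $n\ll N^3$ | $n\gg N^3$ |
| $K$ independent modes | $n\ll N^3/\log^22K$ | not treated |
| $K$ modes, any joint law | $n\ll n_*$ | depends on the law |
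| $K\to\infty$ modes, model (2) | $n\ll n_*$ | $n\gg n_*$ |

The main technical difficulty is that the loss can be far steeper in a few special directions than in typical ones. We must show that SGD avoids these directions without knowing what they are. We do so by placing the trajectory in a closed loop of trajectories that also contains its mirror image, and bounding the length of the loop.

### Further related works

**Search phases of online SGD.** The separation of drift and noise behind the information exponent is due to Ben Arous, Gheissari and Jagannath [3], and our upper bound uses it. A cubic time scale for one symmetric non-Gaussian source already appears in Rattray's diffusion analysis [4]. Barzilai and Shamir [5] prove lower bounds for unnormalised SGD on multi-index targets. For a $K$-dimensional target and a gradient cubic in the overlap, their horizon is about $(N/K)^3$, shorter than $n_*$ by a factor of about $K$. Their constants also depend on the sub-Gaussian norm of the inputs, which can diverge when phases are coupled.

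**Delocalisation of the iterates.** Gheissari and Jagannath [6] and Young [7] show that SGD stays spread over the coordinates of a product measure, on linear time scales. Here there need be no preferred coordinates, and the time scales are up to cubic. We use Lindeberg swapping, as [7] does, and the same device of multiplying by the product of the normalising factors. Our loop adapts the Maurey–Pisier proof of Gaussian concentration [8]. Controlling random matrix products through Schatten norms is in the spirit of [9].

**Edges and non-Gaussian inputs.** Ingrosso and Goldt [10] showed that sharp edges drive the localisation of receptive fields. Ricci, Bardone and Goldt [11] discuss how the strong non-Gaussianity of images speeds up independent component analysis. Our results determine the largest speed-up that phases can provide to online SGD.

## 2 The Fourier data model with many modes

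### 2.1 The learning problem

Labels $y=\pm1$ are equally likely. The input $x\in\mathbb R^N$ has law $\mathbb P_0=\mathcal N(0,I)$ if $y=-1$, and a planted law $\mathbb P$ if $y=1$. The population correlation loss is $L(w)=1-\mathbb E[y\,\sigma(w\cdot x)]$. Spherical online SGD starts from a uniform unit vector $w_0$ and takes the descent steps
$$\widetilde w_t=w_{t-1}+\delta\, y^t\sigma'(w_{t-1}\cdot x^t)\,(I-w_{t-1}w_{t-1}^\top)x^t,\qquad w_t=\widetilde w_t/|\widetilde w_t|. \tag{1}$$
Throughout we make the following assumption.

**(A)** The activation $\sigma$ is even, non-constant and $C^2$, and $\sigma''$ grows at most polynomially.

This asks for one more derivative than [1]. It covers both activations used in the single-neuron experiments there, the Hermite polynomial $h_4$ and $\log\cosh$. We write $g$ for a standard normal variable and $c_4^\sigma=\mathbb E[\sigma(g)h_4(g)]$.

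### 2.2 Phase models

Fix distinct frequencies $k_1,\dots,k_K$ strictly between $0$ and $N/2$. Let $V$ be the span of the unit cosine and sine vectors $u^{k_j},v^{k_j}$. Let $P$ be the orthogonal projection onto $V$, and put $d=2K$. We identify $V$ with $\mathbb C^K$, equipped with its real inner product. The vector $\xi=Px$ then has coordinates
$$\xi_j=u^{k_j}\cdot x-\mathrm i\,v^{k_j}\cdot x,$$
which are the normalised Fourier coefficients. Under $\mathbb P_0$ we have $\xi_j=\rho_j\mathrm e^{\mathrm i\varphi_j}$, with $\rho_j^2\sim\chi_2^2$ and $\varphi_j$ uniform, all independent.

**Definition 1.** The law $\mathbb P$ is a *phase model on $K$ modes* if:

1. $x-\xi$ is standard Gaussian on $V^\perp$ and independent of $\xi$;
2. $\xi_j=\rho_j\mathrm e^{\mathrm i\psi_j}$, where the amplitudes have the same joint law as under $\mathbb P_0$;
3. $\mathbb E_{\mathbb P}[xx^\top]=I$.

The phases may depend arbitrarily on each other and on the amplitudes. The model has *range $B\le K$* if the modes split into blocks of size at most $B$, such that the block components $\xi_b$ are independent and each has the same law as its negative. By convention, every phase model has range $K$.

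Our main example is the **$K$-mode Fourier data model**,
$$\psi_j=\varphi_j+\varepsilon\sin\varphi_j+(2j-1)U,\qquad U\sim\mathrm{Unif}\Big\{\frac{2\pi l}{4K}:0\le l<4K\Big\}. \tag{2}$$
Here $\varepsilon>0$ is fixed, and the corrector $U$ is independent of the amplitudes and of the $\varphi_j$. For $K=1$ this is exactly the isotropic model of [1].

**Lemma 2.** *The law defined by (2) is a phase model.*

*Proof.* The moment $\mathbb E[\xi_j\xi_{j'}]$ contains the factor $\mathbb E\,\mathrm e^{2\mathrm i(j+j'-1)U}$, which vanishes because $0<2(j+j'-1)<4K$. For $j\ne j'$, the moment $\mathbb E[\xi_j\overline{\xi_{j'}}]$ contains $\mathbb E\,\mathrm e^{2\mathrm i(j-j')U}=0$. Finally, $\mathbb E|\xi_j|^2=2$. ∎

If the $k_j$ are the odd harmonics of $k_1$, then $U$ acts as a random translation of a pattern of sharp lines. If moreover $k_1=N/4K$, the whole law $\mathbb P$ is invariant under cyclic shifts.

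## 3 Sample complexities for arbitrary phases

We measure recovery by $|Pw_t|$, the quantity plotted in [1]. The theorem there is phrased for the two overlaps $w\cdot u$ and $w\cdot v$ separately. We do not claim that both become large: when the quartic part of the loss is minimised along the axes, one overlap vanishes along the favoured directions (see Lemma B.2).

**Theorem 3 (Hardness).** *Assume (A). There is a constant $C$, depending only on $\sigma$, with the following property. Let $N\ge C$ and $K\le N/(\log N)^C$. Let $\mathbb P$ be any phase model on $K$ modes with range $B$. For every $0<\delta\le1/N$ and $n\geq 1$, with probability at least*
$$1-C\,\frac{n\,(B\log 2K)^2}{N^3}-\frac1N,$$
*there is **no recovery** up to time $n$:*
$$\max_{t\le n}|Pw_t|\le (K/N)^{1/5},\qquad \max_{t\le n}|L(w_t)-1|\le C(K/N)^{4/5}.$$

For $K=1$ this gives the negative half of [1, Theorem 3], for any modification of the phase and a wider range of learning rates. For $B=1$ it shows that modifying many modes independently, each as in [1], gains at most a factor $\log^2 2K$.

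*Sketch of the proof, for $B=K$.* Put $a=Pw$. The curvature of the loss at $a$ is at most a constant times $\|a\cdot\xi\|^2_{L^p}$, with $p\asymp\log 2K$. For a uniformly random $w$ this is of order $K\log(2K)/N$. It can be almost $K$ times larger in special directions.

The process $a_t$ is driven by the vectors $\xi^t$ and by Gaussian variables coming from $V^\perp$ and from the initialisation. Reversing the sign of those Gaussians reverses the sign of $a_t$. Rotating them continuously therefore joins $a_t$ to $-a_t$ through copies of the same process, so $a_t$ is bounded by its derivative along the rotation.

That derivative is conditionally Gaussian. Its covariance remains $O(1/N)$ as long as the curvature is below a constant times $\delta N+1/(n\delta)$, a quantity that is at least $\sqrt{N/n}$. Hence no copy can be the first to reach a steep region if $K\log(2K)/N\ll\sqrt{N/n}$. The full proof is in Appendix C.

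## 4 Coupling the phases accelerates learning

For growing $K$, the projection $w\cdot x$ occasionally becomes large before $w$ has a macroscopic overlap with $V$. We therefore need a global version of the condition $c_4^\sigma>0$.

**(B)** The derivatives $\sigma'$ and $\sigma''$ are bounded, and for some $c>0$,
$$\phi_0(m):=\mathbb E\,\sigma'(m+g)-m\,\mathbb E\,\sigma''(g)\ \ge\ c\min(m^3,m)\qquad\text{for all }m\ge0.$$

This holds for $\sigma=\cos$, where $\phi_0(m)=\mathrm e^{-1/2}(m-\sin m)$. It also holds for $\sigma=-\log\cosh$, where
$$\phi_0'(m)=\int_0^\infty(1-\cos\omega m)\,\frac{\omega\,\mathrm e^{-\omega^2/2}}{\sinh(\pi\omega/2)}\,d\omega\asymp\min(m^2,1).$$
Below, $J_m$ is the Bessel function of the first kind.

**Theorem 4 (Recovery).** *Assume (A), draw the data from model (2), and suppose that one of the following holds:*

1. *$K=1$ and $c_4^\sigma J_4(4\varepsilon)\ne0$;*
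2. *$K\to\infty$, $K\le N/\log^4N$, $J_1(\varepsilon)\neq0$, and (B) holds.*

*There is $\eta=\eta(\sigma,\varepsilon)>0$ such that, if*
$$\frac{N}{nK\log 2K}\ll\delta\ll\frac1{\sqrt{nN}}, \tag{3}$$
*then there is **weak recovery** at time $n$:*
$$\lim_{N\to\infty}\Pr\big(|Pw_n|\ge\eta\ \text{ and }\ L(w_n)\le1-\eta\big)=1.$$
*Learning rates satisfying (3) exist exactly when $n\gg n_*$, and they satisfy $\delta\ll1/N$.*

The condition in case 1 says that the information exponent equals four, which is also what the argument of [1] uses.

*Sketch of the proof, for $K\to\infty$.* The conditional means of $\xi$ given $U$ point along an orthonormal basis $(e_i)$ of $V$, and have length of order $\sqrt K$. The coordinates $m_i=\sqrt K\,w\cdot e_i$ increase in absolute value by about $\delta\min(|m_i|^3,|m_i|)$ per step. The largest starts at order $\sqrt{K\log K/N}$, so it escapes after order $N/(\delta K\log K)$ steps. The upper bound in (3) makes the noise negligible. A bootstrap shows that the remaining coordinates stay too small to interfere. The full proof is in Appendix D.

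Together, the two theorems give the following.

**Corollary 5.** *Under the assumptions on $\sigma$, $\varepsilon$ and $K$ of both theorems, the sample complexity of online SGD on model (2), optimised over $\delta\le1/N$, has order $n_*$. No phase model on $K$ modes has a smaller order. The threshold is $N^3$ for the model of [1], and $N\,\mathrm{polylog}\,N$ for $K=\lfloor N/(\log N)^C\rfloor$ with $C$ a large constant.*

## 5 Conclusions and future perspectives

On isotropic inputs, the cubic barrier of [1] persists up to logarithms when many phases are modified independently. Coupling $K$ phases can lower it by a factor $(K\log 2K)^2$, and by no more. Phase coherence is thus a route to quasi-linear learning that does not rely on a power-law spectrum.

Our lower bound concerns algorithm (1). It does not constrain methods that exploit the Fourier basis or reuse samples. We have not treated non-isotropic covariances, so the conjectures of [1] on power-law spectra are not settled here. It would be interesting to learn how the two accelerating mechanisms combine, and whether the factor $\log 2K$ in Theorem 3 is also sharp when $\log 2B\ll\log K$.

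## Appendix A. Preliminaries

### A.1 Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The positive constants $c,C,q$ may change from line to line. They depend only on $\sigma$, and also on $\varepsilon$ in statements about model (2).

### A.2 The projected dynamics

Put $a_t=Pw_t$. Given $w_{t-1}$, split the Gaussian part of $x^t$ into its coordinate $g_t$ along $w_{t-1}-a_{t-1}$ and a remainder of squared norm $\zeta_t\sim\chi^2_{N-d-1}$. The variables $g_t$ and $\omega_t=(y^t,\xi^t,\zeta_t)$ are independent of each other and of the past. Then (1) gives $a_t=\Phi(a_{t-1},g_t,\omega_t)$, where
$$\Phi=\gamma\,(a+\delta H),\qquad H=y\sigma'(s)(\xi-sa),\qquad s=a\cdot\xi+rg,\qquad r=\sqrt{1-|a|^2},$$
$$\gamma=\big(1+\delta^2\sigma'(s)^2(|\xi|^2+g^2+\zeta-s^2)\big)^{-1/2}.$$
The initial point is $a_0=g_0/\sqrt{|g_0|^2+\zeta_0}$, with independent $g_0\sim\mathcal N(0,I_d)$ and $\omega_0=\zeta_0\sim\chi^2_{N-d}$.

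Note that $s^2\le|\xi|^2+g^2$. For $\zeta>0$, the map $\Phi$ preserves the open unit ball and is $C^1$ in $(a,g)$. Since $\sigma'$ is odd,
$$\Phi(-a,-g,\omega)=-\Phi(a,g,\omega). \tag{A.1}$$

Let $\Gamma_a(m)=\mathbb E\,\sigma(m+rg)$. For $|a|\le1/2$ this function is smooth and even, with polynomially bounded derivatives. The heat equation gives $\nabla_a\Gamma_a=-\Gamma_a''\,a$. For a unit vector $w$ with $Pw=a$, we have
$$f(a):=1-L(w)=\mathbb E[y\,\Gamma_a(a\cdot\xi)],\qquad G(a):=\mathbb EH=(I-aa^\top)\nabla f(a). \tag{A.2}$$

### A.3 Inequalities

We use the following standard facts.

- *Lieb–Thirring* [12]. For $M\succeq0$, a square matrix $A$ and an integer $k\ge1$, we have $\operatorname{tr}(AMA^\top)^k\le\operatorname{tr}[(A^\top A)^kM^k]$.
- *Pinching* [12]. If $X\succeq0$ has diagonal blocks $X_1,X_2$, then $\operatorname{tr}X_1^k+\operatorname{tr}X_2^k\le\operatorname{tr}X^k$.
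- *Burkholder–Doob* [13]. Martingale differences $\Delta_j$ in a Euclidean space satisfy $\big\|\max_t|\sum_{j\le t}\Delta_j|\big\|_{L^4}\le C(\sum_j\|\Delta_j\|_{L^4}^2)^{1/2}$, with $C$ absolute.
- For $j\ge1$, we have $\|\chi_l^2\|_{L^j}\le l+2j$.

**Lemma A.1.** *Let $X\in\mathbb R^l$ satisfy $\mathbb E[XX^\top]=I$ and $|X|^2\sim\chi^2_l$. For every random variable $W\ge0$, every vector $e$ and every $j\ge2\log(\mathrm el)$,*
$$\mathbb E[W(e\cdot X)^2]\le\mathrm e\,|e|^2\,\|W\|_{L^j}.$$

*Proof.* Take $|e|=1$, so that $(e\cdot X)^2$ is a probability density. By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb E[W(e\cdot X)^2]\le\big(\mathbb E[W^{j/2}(e\cdot X)^2]\big)^{2/j}\le\|W\|_{L^j}(\mathbb E|X|^4)^{1/j}.$$
Finally, $\mathbb E|X|^4\le3l^2\le \mathrm e^j$. ∎

## Appendix B. Statistical properties of phase models

### B.1 Curvature of the loss for an arbitrary phase law

Let $\mathbb P$ have range $B$. Multiplying $x$ by an independent random sign changes neither (1) nor $L$. We may therefore assume that the blocks are symmetric also when $B=K$ and there is a single block.

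Let $p_0=p_0(\sigma)$ be a large constant, and put
$$k=\lceil10\log(\mathrm ed)\rceil,\qquad p=p_0k,\qquad p'=p_0\lceil10\log(2\mathrm eB)\rceil\le p.$$
With $\xi$ drawn from the mixture of the two classes, define two norms on $V$:
$$\|a\|_*=\|a\cdot\xi\|_{L^p},\qquad \|a\|_\circ=\max_b\|a_b\cdot\xi_b\|_{L^{p'}}.$$
The corresponding norms under either class are at most twice as large. The $\chi^2$ moment bound gives
$$\|\xi\|_{L^p}\le C\sqrt d,\qquad \|\xi_b\|_{L^{p'}}\le C\sqrt B. \tag{B.1}$$
In particular $\|a\|_\circ\le C\sqrt B\,|a|$. Isotropy gives $|a|\le\|a\|_*$. Given the label, the blocks are independent and centred, so deleting blocks can only decrease an $L^p$ norm. Hence $\|a\|_\circ\le\|a\|_*$.

**Lemma B.1.** *If $\|a\|_*\le1/2$, then $\|\nabla G(a)\|\le C\|a\|_\circ^2$ and $|f(a)|\le C\|a\|_*^4$.*

*Proof.* For a unit vector $e$, differentiating (A.2) gives $e^\top\nabla^2f(a)\,e=\mathbb E[y\,\Psi(a\cdot\xi,e\cdot\xi)]$, where
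$$\Psi(m,h)=\Gamma_a''(m)(h^2-1)-2(e\cdot a)\Gamma_a'''(m)h+(e\cdot a)^2\Gamma_a''''(m).$$
We pass from $\mathbb P$ to $\mathbb P_0$ one block at a time. When block $b$ is swapped, write $(m_b,h_b)=(a_b\cdot\xi_b,e_b\cdot\xi_b)$. Let $(\widehat m,\widehat h)$ be the independent contribution of the other blocks.

Expand $\Psi$ to third order around $(\widehat m,\widehat h)$. The two versions of $(m_b,h_b)$ have equal moments up to order three, so only the remainders contribute. Since $\Psi$ is quadratic in $h$, every non-zero fourth derivative involves at least two derivatives in $m$. Each remainder is therefore at most
$$C(1+|\widehat m|)^q(1+\widehat h^2)\ \cdot\ (1+|m_b|)^q\,m_b^2\,(m_b^2+h_b^2).$$
The two factors are independent.

Treating the planted and Gaussian blocks separately gives $\|\widehat m\|_{L^p}\le4\|a\|_*\le2$. By Lemma A.1, the first factor has bounded expectation. For the second, apply Lemma A.1 to $\xi_b$ with $W=(1+|m_b|)^qm_b^2$. If $p_0$ is large, Hölder's inequality bounds its expectation by $C\|a\|_\circ^2(|a_b|^2+|e_b|^2)$.

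Summing over $b$ gives $\|\nabla^2f(a)\|\le C\|a\|_\circ^2$. We have $f(0)=0$ and $\nabla f(0)=0$. Integrating along the segment from $0$ to $a$ gives $|\nabla f(a)|\le C\|a\|_\circ^2|a|$ and $|f(a)|\le C\|a\|_\circ^2|a|^2$. The bound on $\nabla G$ now follows from (A.2). ∎

### B.2 The drift for one mode

**Lemma B.2.** *In case 1 of Theorem 4, put $c_\star=|c_4^\sigma J_4(4\varepsilon)|/12$. There are orthonormal coordinates $(\alpha_1,\alpha_2)$ on $V$ in which, near the origin,*
$$G_1(a)=\alpha_1\big[c_\star(3\alpha_2^2-\alpha_1^2)+O(|a|^4)\big],$$
*and symmetrically for $G_2$. Moreover, $|G(a)|=c_\star|a|^3+O(|a|^5)$.*

*Proof.* View $a$ and $\xi$ as complex numbers. Under $\mathbb P$ we have $\mathbb E|\xi|^4=8$, $\mathbb E[\xi^2|\xi|^2]=0$ and $\mathbb E\xi^4=8J_4(4\varepsilon)$. Hence
$$\mathbb E_{\mathbb P}(a\cdot\xi)^4=3|a|^4+J_4(4\varepsilon)\operatorname{Re}a^4.$$
In the Taylor expansion of $\Gamma_a(m)$ in $(a,m)$, the term of degree two is a multiple of $m^2-|a|^2$. The term of degree four is $c_4^\sigma(m^4-6m^2|a|^2+3|a|^4)/24$. The function $f$ is smooth near the origin, even and independent of $N$, so
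$$f(a)=\tfrac1{48}\,c_4^\sigma J_4(4\varepsilon)\operatorname{Re}a^4+O(|a|^6).$$
Rotate the axes by $\pi/4$ if the coefficient is positive. In either case the quartic term becomes $\frac{c_\star}4(6\alpha_1^2\alpha_2^2-\alpha_1^4-\alpha_2^4)$.

The law of $\xi$ is invariant under conjugation and under multiplication by $\mathrm i$. So $f$ is even in each $\alpha_i$, and $\partial_if$ is divisible by $\alpha_i$. The claims follow from (A.2) and the identity $|\nabla\operatorname{Re}a^4|=4|a|^3$. ∎

### B.3 The drift for many coupled modes

For $l\in\mathbb Z$ define
$$e_l=K^{-1/2}\big(\mathrm e^{\mathrm i(2j-1)\pi l/d}\big)_{j\le K}.$$
Then $e_{l+d}=-e_l$. The identity $\sum_{j\le K}\cos((2j-1)x)=\sin(2Kx)/(2\sin x)$ shows that $e_0,\dots,e_{d-1}$ is an orthonormal basis of $V$. For $|a|\le 1/2$, put
$$m_l=\sqrt K\,a\cdot e_l,\qquad \bar m=\min\big(1,\max_l|m_l|\big).$$
The average of $m_l^2$ over $l$ is $|a|^2/2$. In particular $|a|\le\sqrt2\,\bar m$.

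**Lemma B.3.** *In case 2 of Theorem 4, there is an odd function $h$, independent of $K$ and $N$, with $h(m)\asymp\min(m^3,m)$ for $m\geq0$, such that for $|a|\le1/2$ and all $i$,*
$$\sqrt K\,e_i\cdot G(a)=h(m_i)+O\big(|a|^2(|m_i|+\bar m)\big).$$

*Proof.* Let $\phi(m)=\Gamma_a'(m)-\Gamma_a''(0)m$ and $W=a\cdot\xi$. The Gaussian class contributes a constant to $f$. By isotropy,
$$2\nabla f(a)=\mathbb E_{\mathbb P}[\phi(W)\xi-\phi'(W)a].$$
The function $\phi$ is odd, $\phi'(0)=0$, and its derivatives of orders one to three are bounded. Together with the heat equation, this gives
$$|\phi'(m)|\le C\min(m^2,1),\qquad|\phi''(m)|\le C\min(|m|,1),\qquad|\phi(m)-\phi_0(m)|\le C|a|^2|m|.$$
Thus $\mathbb E|\phi'(W)|$ and $|a\cdot\nabla f|$ are $O(|a|^2)$. Up to the allowed error, $\sqrt K\,e_i\cdot G$ therefore equals $\frac12\sqrt K\,\mathbb E_{\mathbb P}[\phi(W)\,e_i\cdot\xi]$.

The variables $X_j=\rho_j\mathrm e^{\mathrm i(\varphi_j+\varepsilon\sin\varphi_j)}$ are i.i.d., with mean $\mu=-\sqrt{\pi/2}\,J_1(\varepsilon)\ne0$. Given $U=\pi l/d$, we have
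$$\xi=\mu\sqrt K\,e_l+\widetilde\xi,\qquad\widetilde\xi_j=(X_j-\mu)\mathrm e^{\mathrm i(2j-1)U},\qquad W=\mu m_l+Y.$$
Here $Y=\sum_jY_j$, and the $Y_j=a_j\cdot\widetilde\xi_j$ are conditionally independent and centred. In particular $\mathbb E[Y^4\mid l]\le C|a|^4$. We treat the two parts of $\xi$ in turn.

*The conditional mean.* Only $l=i$ and $l=i+d$ contribute. They contribute equally, and each has probability $1/4K$. By Taylor's formula, their total is
$$\frac\mu4\,\mathbb E[\phi(\mu m_i+Y)\mid l=i]=\frac\mu4\,\phi_0(\mu m_i)+O\big(|a|^2(|m_i|+|a|)\big).$$
Set $h(m)=\frac\mu4\phi_0(\mu m)$. It has the stated size by (B) and the bound on $\phi'$.

*The fluctuation.* Work conditionally on $l$, and let $T_j=\sqrt K\,(e_i)_j\cdot\widetilde\xi_j$. This variable is centred and $|T_j|\le|X_j-\mu|$. Expand $\phi$ around $W-Y_j$, which is independent of $(Y_j,T_j)$. The bound on $\phi''$ gives
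$$\mathbb E[\phi(W)T_j]=\mathbb E\phi'(W-Y_j)\ \mathbb E[Y_jT_j]+O(|a_j|^2\bar m).$$
Since $Y_j$ is centred and $\phi'''$ is bounded, $\mathbb E\phi'(W-Y_j)=\mathbb E\phi'(W)+O(|a_j|^2)$. Also $|\mathbb E[Y_jT_j]|\le C|a_j|$.

The covariance of $X_j-\mu$ acts on $\mathbb C$ as $z\mapsto\beta_1z+\beta_2\bar z$. The constants $\beta_1=\frac12\mathbb E|X_j-\mu|^2$ and $\beta_2=\frac12\mathbb E(X_j-\mu)^2$ are real. So the covariance of $\widetilde\xi$ maps $e_i$ to $\beta_1e_i+\beta_2e_{2l-i}$. Summing over $j$,
$$\sqrt K\,\mathbb E[\phi(W)\,e_i\cdot\widetilde\xi\mid l]=\mathbb E[\phi'(W)\mid l]\,(\beta_1m_i+\beta_2m_{2l-i})+O(|a|^2\bar m).$$

Now average over $l$. The $\beta_1$ term is $O(|a|^2|m_i|)$. For the $\beta_2$ term, use
$$|\mathbb E[\phi'(W)\mid l]|\le C\big(\min(m_l^2,1)+|a|^2\big)\le C\bar m\,(|m_l|+|a|).$$
The map $l\mapsto2l-i$ is two-to-one modulo $d$, so the average of $m_{2l-i}^2$ is at most $|a|^2$. By Cauchy–Schwarz, the $\beta_2$ term is $O(|a|^2\bar m)$. ∎

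## Appendix C. Hardness of learning the phases

We keep the notation of Section B.1 and put $\eta_N=(K/N)^{1/5}$. By enlarging the constant in Theorem 3, we may assume that $n\le N^3$ and that $k^qd/N$ is as small as we wish, for any fixed $q$. The inequality $xy\ge x+y-1$ for $x,y\ge1$ gives $\log(\mathrm ed)\log(N/d)\ge\log N$. Therefore
$$(d/N)^k\le N^{-10}. \tag{C.1}$$

### C.1 One step of the linearised dynamics

**Lemma C.1.** *Fix $a$ with $\|a\|_*\le\eta_N$. Let $A=\partial_a\Phi$, $v=\partial_g\Phi$ and $D=A-I$. There are constants $c_0,C_0>0$ such that:*

*(a) $\|D\|$ and $|v|$ have $L^4$ norm at most $C\delta d$;*

*(b) $\|\mathbb ED\|\le C(\delta^2N+\delta\|a\|_\circ^2)$;*

*(c) for every deterministic $M\succeq0$,*
$$\mathbb E\operatorname{tr}(AMA^\top+vv^\top)^k\le\big(1-c_0k\delta^2N+C_0k\delta\|a\|_\circ^2\big)\operatorname{tr}M^k+k\delta^2N\,(C/N)^k.$$

*Proof.* For a unit vector $e$, put $\chi_e=1+|e\cdot\xi|$. Define
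$$\Omega=(1+|g|)(1+\zeta/N)(1+|a\cdot\xi|)(1+|\xi|^2/d).$$
We write $X\preccurlyeq Y$ for $|X|\le C\Omega^qY$. The first two factors of $\Omega$ are independent of $\xi$. The last two have bounded $L^{p}$ norm. For $p_0$ large, Lemma A.1 and the Gaussian moments give
$$\mathbb E[\Omega^q\chi_e^2]\le C,\qquad\|\Omega\|_{L^{qk}}\le C\sqrt k. \tag{C.2}$$

*Pointwise bounds.* Regard $\Phi$ as a function of $(a,s,g)$. Put $u=\partial_s\Phi$ and $\nu=\nabla_as=\xi-ga/r$. The chain rule gives
$$D=\big(\gamma-1-\gamma\delta y\sigma'(s)s\big)I+u\nu^\top,\qquad v=ru+(\partial_g\gamma)(a+\delta H).$$
Each of $1-\gamma$, $\partial_s\gamma$ and $\partial_g\gamma$ is $\preccurlyeq\delta^2N\le\delta$. Hence $u/\delta$, $v/\delta$ and $\nu$ are linear combinations of $\xi$ and $a$ with coefficients $\preccurlyeq1$. It follows that
$$\|D\|\preccurlyeq\delta d,\qquad|De|+|D^\top e|\preccurlyeq\delta\sqrt d\,\chi_e,\qquad|v|\preccurlyeq\delta\sqrt d,\qquad v\cdot e\preccurlyeq\delta\chi_e. \tag{C.3}$$
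This proves (a).

*The mean.* Let $\nabla H$ be the total derivative of $H$ in $a$, so that $\mathbb E\nabla H=\nabla G$. Then
$$D-(\gamma-1)I-\delta\nabla H=(\gamma-1)\delta\nabla H+(\partial_s\gamma)(a+\delta H)\nu^\top.$$
Tested against unit vectors $e$ and $e'$, the right side is $\preccurlyeq\delta^2N(\delta+|a|)\chi_e\chi_{e'}$. Put $\lambda=\mathbb E(1-\gamma)\le C\delta^2N$. By (C.2) and Lemma B.1,
$$\|\mathbb ED+\lambda I\|\le C\delta\|a\|_\circ^2+C\delta^2N(\delta+\eta_N). \tag{C.4}$$
This proves (b).

We also need a lower bound on $\lambda$. Since $\sigma$ is non-constant, $|\sigma'|\ge c$ on some interval. We have $r\ge1/2$ and $\Pr(|a\cdot\xi|\le1)\ge3/4$. So with probability at least $c$, the variable $s$ lies in that interval and $\zeta\ge N/2$. Moreover $1-\gamma\ge\frac14\min(1,\delta^2\sigma'(s)^2\zeta)$. Hence $\lambda\ge c_0\delta^2N$ for some $c_0>0$.

*The trace.* Let $\mu=C_1/N$, with $C_1\ge1$ chosen below, and put $h=v/\sqrt\mu$. Consider the $(d+1)\times(d+1)$ matrices
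$$\widehat A=\begin{pmatrix}A&h\\-h^\top&1\end{pmatrix},\qquad\widehat M=\begin{pmatrix}M&0\\0&\mu\end{pmatrix},$$
$$Q=\widehat A^\top\widehat A-I=\begin{pmatrix}D+D^\top+D^\top D+hh^\top&D^\top h\\h^\top D&|h|^2\end{pmatrix}.$$
The diagonal blocks of $\widehat A\widehat M\widehat A^\top$ are $AMA^\top+vv^\top$ and $\mu+h^\top Mh\geq\mu$. Pinching and the Lieb–Thirring inequality give
$$\operatorname{tr}(AMA^\top+vv^\top)^k+\mu^k\le\operatorname{tr}\big[(I+Q)^k\widehat M^k\big]. \tag{C.5}$$
For $x\ge-1$, separating the cases $|x|\le1/k$ and $|x|>1/k$ shows that $(1+x)^k\le1+kx+k^2x^2+(2k|x|)^k$. Therefore
$$(I+Q)^k\preceq I+kQ+k^2Q^2+(2k\|Q\|)^kI.$$

By (C.3) we have $|h|^2\preccurlyeq\delta^2dN\le\delta d\le1$. With constants independent of $C_1$, it follows that
$$\|Q\|\preccurlyeq\delta d,\qquad|Q(e,0)|\preccurlyeq\delta\sqrt d\,\chi_e,\qquad|Q(0,1)|^2\preccurlyeq\delta d\cdot\delta^2dN.$$
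By (C.1), (C.2) and $\delta N\le1$,
$$\mathbb E(2k\|Q\|)^k\le(Ck^{1+q/2}\delta d)^k\le(\delta N)^2(d/N)^{k/2}\le\delta^2.$$
Using (C.2)–(C.4), the upper left block of $\mathbb E(I+Q)^k$ has largest eigenvalue at most
$$1+k\Big[-2\lambda+C\delta\|a\|_\circ^2+C\delta^2N\big(\delta+\eta_N+d/N+1/C_1\big)\Big]+Ck^2\delta^2d+\delta^2.$$
For $C_1$ large and $kd/N$ small, this is at most $1-c_0k\delta^2N+C_0k\delta\|a\|_\circ^2$. The lower right entry is at most $1+Ck\delta^2dN$. Since $\widehat M$ is block diagonal and $d\le\mathrm e^k$, taking expectations in (C.5) proves (c). ∎

### C.2 Proof of Theorem 3

Put
$$\mathcal T=1+n\delta^2N,\qquad R^2=\frac{c_1\mathcal T}{n\delta},\qquad c_1=\frac{\min(c_0/2,1)}{C_0}.$$
Then
$$C_0\delta R^2\le\frac{c_0}2\delta^2N+\frac1n,\qquad R^4\ge c_1^2\,\frac{\mathcal TN}n. \tag{C.6}$$
Let $\tau$ be the first time at which $\|a_t\|_*>\eta_N$ or $\|a_t\|_\circ>R$. By Lemma B.1, both conclusions of the theorem hold when $\tau>n$.

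**Step 1: a loop of trajectories.** Let $\mathbf g=(g_0,\dots,g_n)$, and let $\mathbf g'$ be an independent copy. Put $\mathbf g^\theta=\mathbf g\cos\theta+\mathbf g'\sin\theta$. Let $a_t^\theta$ be the chain driven by $\mathbf g^\theta$, with the same $\omega_0,\dots,\omega_n$ for every $\theta$. Let $\tau^\theta$ be its exit time and $\dot a_t^\theta=\partial_\theta a_t^\theta$. Define
$$Z_*^\theta=\max_{t\le n\wedge\tau^\theta}\|\dot a_t^\theta\|_*,\qquad Z_\circ^\theta=\max_{t\le n\wedge\tau^\theta}\|\dot a_t^\theta\|_\circ.$$
The pair $(\mathbf g^\theta,\partial_\theta\mathbf g^\theta)$ has the law of $(\mathbf g,\mathbf g')$, so the laws of these variables do not depend on $\theta$. By (A.1), $a_t^{\theta+\pi}=-a_t^\theta$. In particular $Z_*^\theta$ and $Z_\circ^\theta$ are $\pi$-periodic.

Suppose that $\tau^0\le n$. Choose $\theta_0$ minimising the integer $\tau^\theta$, and call the minimum $t$. Then $t\le n\wedge\tau^\theta$ for every $\theta$, and
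$$2a_t^{\theta_0}=-\int_{\theta_0}^{\theta_0+\pi}\dot a_t^\theta\,d\theta.$$
Hence $\int_0^\pi Z_*^\theta\,d\theta>2\eta_N$ or $\int_0^\pi Z_\circ^\theta\,d\theta>2R$. By the Markov and Jensen inequalities,
$$\Pr(\tau\le n)\le\Big(\frac{\pi\|Z_*\|_{L^{2k}}}{2\eta_N}\Big)^{2k}+\Big(\frac{\pi\|Z_\circ\|_{L^4}}{2R}\Big)^4. \tag{C.7}$$
From now on $\theta=0$.

**Step 2: the derivative at a fixed time.** We have $\dot a_{t+1}=A_{t+1}\dot a_t+v_{t+1}g'_{t+1}$. Conditionally on $(\mathbf g,\omega)$, which determines $\tau$, the vector $\dot a_t$ is centred Gaussian. Its covariance satisfies
$$M_{t+1}=A_{t+1}M_tA_{t+1}^\top+v_{t+1}v_{t+1}^\top,\qquad M_0\preceq I/\zeta_0.$$
Let $S_t=\mathbb E[\operatorname{tr}M_t^k\,\mathbf 1_{t\le\tau}]$ and $\lambda_0=c_0k\delta^2N/2\le1/2$. We have $S_0\le d\,\mathbb E\zeta_0^{-k}\le(C/N)^k$. Lemma C.1(c) and (C.6) give
$$S_{t+1}\le(1+2k/n)\big[(1-\lambda_0)S_t+\lambda_0(C/N)^k\big].$$
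By induction, $S_t\le\mathrm e^{2k}(C/N)^k$ for all $t\le n$.

For a fixed vector $z$, the conditional $L^p$ norm of $\dot a_t\cdot z$ is at most $\sqrt{p\|M_t\|}\,|z|$. Integrate over $z=\xi$ and use (B.1). This bounds the conditional $L^p$ norm of $\|\dot a_t\|_*$ by $C\sqrt{kd\|M_t\|}$.

For a single block, Minkowski's integral inequality (recall that $p'\le p$) gives in the same way the bound $C\sqrt{kB\|M_t\|}$. The maximum over at most $d$ blocks costs a factor $d^{1/p}\le\mathrm e$. Since $\|M_t\|^k\le\operatorname{tr}M_t^k$ and $2k\le p$, we obtain for $t\le n$
$$\big\|\,\|\dot a_t\|_*\mathbf 1_{t\le\tau}\big\|_{L^{2k}}\le C\sqrt{\frac{kd}N},\qquad\big\|\,\|\dot a_t\|_\circ\mathbf 1_{t\le\tau}\big\|_{L^{2k}}\le C\sqrt{\frac{kB}N},\qquad\|\dot a_t\mathbf 1_{t\le\tau}\|_{L^4}\le C\sqrt{\frac dN}. \tag{C.8}$$

**Step 3: the first term of (C.7).** Sum over all times. By (C.1) and $n\le N^3$,
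$$\|Z_*\|_{L^{2k}}\le C(n+1)^{1/2k}\sqrt{kd/N}\le C\sqrt k\,(d/N)^{7/20}.$$
The first term of (C.7) is therefore at most $\big(C\sqrt k\,(d/N)^{3/20}\big)^{2k}\le(d/N)^{k/10}\le1/N$.

**Step 4: the second term.** Here we use a coarser grid of times, to avoid losing factors of $\log N$. Put $m=\lceil d^4\mathcal T\rceil$. If $n\le m$, let every time be a grid point. Otherwise cut $[0,n]$ at integer points into at most $m$ cells, each of at most $2n/m$ steps. By (C.8), the maximum of $\|\dot a_t\|_\circ\mathbf 1_{t\le\tau}$ over the grid has $L^4$ norm at most
$$C(m+1)^{1/2k}\sqrt{kB/N}\le C\mathcal T^{1/4}\sqrt{kB/N}.$$

Inside a cell, consider the increments $(\dot a_{t+1}-\dot a_t)\mathbf 1_{t<\tau}$. By Lemma C.1(b) and (C.6), their conditional means have norm at most $C(\mathcal T/n)|\dot a_t|\mathbf 1_{t<\tau}$. By Lemma C.1(a) and (C.8), the increments have $L^4$ norm at most $C\delta d$. The Burkholder–Doob inequality bounds the $L^4$ norm of their largest partial sum by
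$$C\frac{\mathcal T}m\sqrt{\frac dN}+C\delta d\sqrt{\frac nm}\le Cd\sqrt{\frac{\mathcal T}{mN}}.$$
The maximum over the cells costs a factor $m^{1/4}$, and so has $L^4$ norm at most $C\mathcal T^{1/4}/\sqrt N$.

Since $\|\cdot\|_\circ\le C\sqrt B\,|\cdot|$, we conclude that $\|Z_\circ\|_{L^4}\le C\mathcal T^{1/4}\sqrt{kB/N}$. By (C.6), the second term of (C.7) is at most
$$\frac{C\,\mathcal T(kB)^2}{N^2R^4}\le\frac{Cn(kB)^2}{N^3}.$$
Finally, $k\le C\log2K$. ∎

## Appendix D. Learning the phases at the threshold

We now prove Theorem 4. Condition (3) means that
$$n\delta^2N\to0,\qquad \frac{n\delta K\log d}N\to\infty. \tag{D.1}$$
In particular $\delta\ll K\log d/N^2$ and $n\delta\to\infty$. "With high probability" means with probability tending to one.

### D.1 Removing the noise

Let $\Pi_t=\prod_{s\le t}\gamma_s^{-1}$, so that $\Pi_{t+1}a_{t+1}=\Pi_t(a_t+\delta H_{t+1})$. Then $\Pi_ta_t=\bar a_t+\mathcal M_t$, where
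$$\bar a_t=a_0+\delta\sum_{s<t}\Pi_sG(a_s),\qquad\mathcal M_t=\delta\sum_{s<t}\Pi_s\big(H_{s+1}-G(a_s)\big). \tag{D.2}$$

**Lemma D.1.** *The following hold in both cases of Theorem 4.*

*(a) We have $\Pi_n\to1$ in probability. For any deterministic orthonormal basis $(e_i)$ of $V$, $\max_{t\le n}\max_i|e_i\cdot\mathcal M_t|=o(\sqrt{\log d/N})$ in probability.*

*(b) Let $c_2=c_2(\sigma,\varepsilon)>0$. Suppose that, with high probability, there is a time $\tau\le n/2$ with $|a_\tau|\le1/4$ and $|G(a_\tau)|\ge c_2$. Then the conclusion of Theorem 4 holds.*

*Proof.* Write (1) as $\widetilde w_t=w_{t-1}+\delta\mathcal H_t$. In case 1, all moments of unit projections of $x$ are bounded uniformly in $N$. In case 2, $\sigma'$ and $\sigma''$ are bounded. In both cases $x$ is isotropic and $|x|^2\sim\chi^2_N$. So, conditionally on the past, $\mathbb E|\mathcal H_t|^2\le CN$ and $\mathbb E(e\cdot\mathcal H_t)^2\le C$ for unit $e$.

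For the same reasons, $F(w)=\mathbb E[y\sigma(w\cdot x)]$ has bounded gradient and Hessian on the unit ball. Hence $G$ is bounded, and it is $C$-Lipschitz on $\{|a|\le1/2\}$.

(a) We have $\Pi_n\ge1$ and $\mathbb E\log\Pi_n\le Cn\delta^2N\to0$. We may therefore replace $\Pi_s$ by $\Pi_s\wedge2$ in $\mathcal M_t$. In case 1, Doob's inequality and (D.1) finish the proof.

In case 2, an increment $X$ of $e_i\cdot\mathcal M_t/\delta$ is conditionally centred, with $\mathbb EX^2\le C$ and $|X|\le C(1+|x|)$. Splitting on the event $|x|\le2\sqrt N$ gives $\mathbb E[X^2\mathrm e^{|\lambda X|}]\le C$ for $|\lambda|\le N^{-1/2}$. So $\mathbb E\,\mathrm e^{\lambda X}\le\mathrm e^{C\lambda^2}$ in that range.

Fix $\kappa>0$ and take $\lambda=3\delta\sqrt{N\log d}/\kappa$. This choice is admissible because $\delta N\sqrt{\log d}\to0$. The maximal inequality for exponential supermartingales gives
$$\Pr\Big(\max_{t\le n}|e_i\cdot\mathcal M_t|\ge\kappa\sqrt{\log d/N}\Big)\le2\exp\big(-3\log d+9C\kappa^{-2}n\delta^2N\log d\big).$$
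This is at most $2d^{-2}$ for large $N$. Now sum over $i$.

(b) We have $|w_t-\widetilde w_t|=|\widetilde w_t|-1\le\min(\delta|\mathcal H_t|,\delta^2|\mathcal H_t|^2)$. Taylor's formula gives
$$F(w_{t+1})\ge F(w_t)+\delta\,\nabla F(w_t)\cdot\mathcal H_{t+1}-C\delta^2|\mathcal H_{t+1}|^2.$$
The conditional mean of $\nabla F(w_t)\cdot\mathcal H_{t+1}$ is the squared norm of the spherical gradient, which is at least $|G(a_t)|^2$. By (D.1), the accumulated martingale and quadratic terms tend to zero in probability.

The function $F$ vanishes on $V^\perp$, so $|F(w)|\le C|Pw|$. In particular $F(w_0)\to0$ in probability. Hence, in probability,
$$F(w_n)\ge\delta\sum_{t<n}|G(a_t)|^2-o(1).$$

By (a), $\max_{t\le n}|a_t-\bar a_t|\to0$ in probability, and $\bar a_t$ moves by at most $C\delta$ per step. Since $G$ is Lipschitz, $|G(a_t)|\ge c_2/2$ for $\tau\le t\le\tau+c/\delta$. This interval ends before $n$, because $n\delta\to\infty$. So with high probability $1-L(w_n)=F(w_n)\ge c$, and therefore $|Pw_n|\ge c/C$. ∎

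It remains to find the time $\tau$. Below, $\kappa=\kappa(\sigma,\varepsilon)>0$ is a small constant, and the constants $c,C$ do not depend on it.

### D.2 Escape for one mode

Let $z_1(t),z_2(t)$ be the coordinates of $\bar a_t$ in the basis of Lemma B.2, and let $\theta_t=\min_i|z_i(t)|$. The variable $\sqrt N\theta_0$ converges in law to a positive random variable. So $n\delta\theta_0^2\to\infty$ in probability. By Lemma D.1(a), with high probability
$$\Pi_n\le2,\qquad \max_{t\le n}|\mathcal M_t|\le\kappa\theta_0,\qquad |a_0|<\kappa.$$
Work on this event. Let $\tau$ be the first time at which $|\bar a_t|\ge\kappa$, capped at $n$. We show by induction that
$$\theta_{t+1}\ge\theta_t+c\delta\theta_t^3\qquad(t<\tau).$$

Since $\theta_t\ge\theta_0$, the coordinates of $a_t$ satisfy $\Pi_t\alpha_i/z_i\in[1-\kappa,1+\kappa]$. Consider the first coordinate; the second is symmetric.

- If $|z_1|\le1.1\,\theta_t$, then $|\alpha_1|\le1.2\,|\alpha_2|$, so $3\alpha_2^2-\alpha_1^2\ge|a_t|^2/2$. By Lemma B.2, $|z_1|$ increases by at least $c\delta\theta_t^3$.
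- If $|z_1|>1.1\,\theta_t$, the same lemma gives $|z_1(t+1)|\ge(1-C\delta)|z_1(t)|\ge1.05\,\theta_t$.

This proves the claim. It follows that $\theta_t^{-2}$ decreases by at least $c\delta$ per step, so $\tau\le C/(\delta\theta_0^2)\le n/2$ with high probability. At that time $\kappa/4\le|a_\tau|\le2\kappa$. Lemma B.2 gives $|G(a_\tau)|\ge c\kappa^3$, and Lemma D.1(b) proves case 1. ∎

### D.3 Escape for many coupled modes

Use the basis of Section B.3. For $0\le i<d$, put
$$z_i(t)=\sqrt K\,e_i\cdot\bar a_t,\qquad z_*(t)=\max_i|z_i(t)|,\qquad\theta_t=\min(z_*(t),1),$$
$$\ell_t^2=\frac1d\sum_iz_i(t)^2\,\mathbf 1\{|z_i(t)|\ge1\}.$$
Define the *bulk* $\mathcal I=\{i:|z_i(0)|\le\kappa\theta_0\}$, and let $\beta=d^{-\kappa^2/8}$. We work on the event that
$$1\le\frac{\theta_0}{\sqrt{K\log d/N}}\le2,\qquad|\mathcal I^c|\le\beta^2d,\qquad\Pi_n\le2,\qquad\max_{t\le n}\max_i\sqrt K\,|e_i\cdot\mathcal M_t|\le\kappa\theta_0.$$
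This event has high probability. The first condition holds because the maximum of $d$ independent standard Gaussians is $(1+o(1))\sqrt{2\log d}$ in probability. The second follows from $\Pr(|g|>\kappa\sqrt{\log d})\le2d^{-\kappa^2/2}$ and Markov's inequality. The last two come from Lemma D.1(a).

Note that $\theta_0\log d\to0$, since $K\le N/\log^4N$. Also $\beta\log d\to0$.

Let $\tau$ be the first time at which $\ell_t\ge\kappa$, capped at $n$. Put $\Lambda_t=\kappa\theta_0+\beta\theta_t+\ell_t$. We claim that for all $t\le\tau$,
$$\theta_t\ge\theta_0\qquad\text{and}\qquad\max_{i\in\mathcal I}|z_i(t)|\le2\Lambda_t. \tag{D.3}$$
This is true at $t=0$. Fix $1\le t\le\tau$, and assume (D.3) at all times $s<t$.

**Step 1: the drift at a time $s<t$.** We have $\ell_s<\kappa$, and $\ell_s=0$ unless $\theta_s=1$. Hence $\Lambda_s\le3\kappa\theta_s$. Split the coordinates into the bulk, the other coordinates below one, and the rest. This gives
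$$\frac1d\sum_iz_i(s)^2\le4\Lambda_s^2+\beta^2\theta_s^2+\ell_s^2\le5\Lambda_s^2.$$
The coordinates $m_i$ of $a_s$ satisfy $|\Pi_sm_i-z_i(s)|\le\kappa\theta_0$. Therefore $|a_s|\le5\Lambda_s\le15\kappa\theta_s$ and $\bar m\le2\theta_s$.

Suppose that $|z_i(s)|\ge\theta_s$. Then $m_i/z_i(s)\asymp1$, and so $h(m_i)/z_i(s)\asymp\theta_s^2$. The error in Lemma B.3 is at most $C\kappa^2\theta_s^2|z_i(s)|$. For small $\kappa$ we get
$$\frac{\sqrt K\,e_i\cdot G(a_s)}{z_i(s)}\ge c\theta_s^2,\qquad|z_i(s+1)|\ge(1+c\delta\theta_s^2)\,|z_i(s)|. \tag{D.4}$$
For $i\in\mathcal I$ we have $|m_i|\le3\Lambda_s$, and the same lemma gives
$$|z_i(s+1)-z_i(s)|\le C\delta\,\theta_s\Lambda_s^2. \tag{D.5}$$

**Step 2: sums over time.** By (D.4), $z_*$, $\theta$ and $\ell$ are non-decreasing up to time $t$. Moreover $\ell_{s+1}\ge(1+c\delta)\ell_s$.

In a step with $z_*(s)<1$, the quantities $-z_*^{-2}$, $-z_*^{-1}$ and $z_*$ increase by at least $c\delta$, $c\delta\theta_s$ and $c\delta\theta_s^3$, respectively. In a step with $z_*(s)\ge1$, the quantity $z_*$ grows by a factor of at least $1+c\delta$, while $z_*(s)\le\sqrt d\,\ell_s<\sqrt d$. So there are at most $C\log d/\delta$ steps of the second kind.

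Telescoping, and using $\log d\le1/\theta_0$, we obtain
$$\delta t\le\frac C{\theta_0^2},\qquad\delta\sum_{s<t}\theta_s\le\frac C{\theta_0},\qquad\delta\sum_{s<t}\theta_s^3\le C\theta_t\log d,\qquad\delta\sum_{s<t}\ell_s^2\le C\ell_{t-1}^2\le C\kappa\ell_t. \tag{D.6}$$

**Step 3: closing the induction.** For $i\in\mathcal I$, sum (D.5) and apply (D.6):
$$|z_i(t)|\le\kappa\theta_0+C\delta\sum_{s<t}\theta_s\big(\kappa^2\theta_0^2+\beta^2\theta_s^2+\ell_s^2\big)\le\kappa\theta_0+C\big(\kappa^2\theta_0+\beta^2\theta_t\log d+\kappa\ell_t\big).$$
For small $\kappa$ and large $N$, this is at most $2\Lambda_t$. Thus (D.3) holds up to time $\tau$.

**Step 4: conclusion.** By (D.6) and (D.1), $\tau\le CN/(\delta K\log d)=o(n)$. In particular $\ell_\tau\ge\kappa$.

Since $\bar a$ moves by $O(\delta)$ in one step, $|a_\tau|\le C\kappa\le1/4$. As in Step 1, Lemma B.3 then gives the first inequality of (D.4) at time $\tau$, for every $i$ with $|z_i(\tau)|\ge1$. Summing the squares,
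$$|G(a_\tau)|^2\ge\frac cK\sum_iz_i(\tau)^2\,\mathbf 1\{|z_i(\tau)|\ge1\}\ge c\kappa^2.$$
Lemma D.1(b) now proves case 2, which completes the proof of Theorem 4. ∎
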